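\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\x}{{\mathbf x}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\s}{{\mathbf s}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\br}{{\mathbf r}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
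\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{How Much Does More Data Speed Up Training?\\ The Full Curve for Kernel Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training examples can sometimes be exchanged for training time. We determine the rate of exchange, from polynomial to exponential sample sizes, for agnostic learning of kernel halfspaces with an $L$-Lipschitz sigmoid transfer function. We give an algorithm that learns from $m$ examples in time $\exp(\tilde O(L+L^2/\log m))$. We then prove that, for excess error $1/L$, no learner can improve this exponent by a fixed power of $L$ at any value of $m$. The lower bound covers all algorithms, proper or improper. It rests on one assumption, that learning with errors with polynomially many equations of constant sparsity is nearly exponentially hard. Thus, for every $0<\alpha\le 1$, the optimal runtime with $\exp(L^\alpha)$ examples is $\exp(L^{2-\alpha\pm o(1)})$. We obtain the same curve for large-margin halfspaces and for single-index models.
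\end{abstract}

\section{Introduction}

A learner that already has enough examples to be accurate may still benefit from additional ones, because they can make its search easier. Shalev-Shwartz, Shamir and Tromer \cite{SST} proposed to measure this benefit by a curve $T(m)$, the least time in which a class can be learned from $m$ examples. They wanted to know the shape of this curve, beyond the distinction between polynomial and super-polynomial time, and they asked for natural problems on which it provably decreases. Natural problems with a gap between two sample sizes have since been found. Here we determine the whole curve for one of the problems they put forward.

The problem is agnostic learning of kernel halfspaces under the 0-1 loss, with the sign function replaced by a sigmoid of slope $L$. Two algorithms are compared in \cite{SST}. Exhaustive search uses about $L^2/\epsilon^2$ examples and time $\exp(\tilde O(L^2/\epsilon^2))$. A convex relaxation takes only $\exp(\tilde O(L))$ time, but needs about as many examples. This leaves several possibilities open. The faster runtime might be attainable with few examples, it might appear abruptly at an exponential sample size, or the runtime might fall gradually.

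We show that it falls gradually, according to the law
\[
\log(\text{time})\cdot\log(\text{sample size})~\approx~L^2 ,
\]
until the time and the sample size meet. For the upper bound, we replace the class by the convex hull of random features. One parameter trades the number of features, which determines the runtime, against their magnitude, which determines the sample size. For the lower bound, we start from a cryptographic assumption about polynomially many sparse equations. We amplify it to nearly exponentially many equations with almost no loss in security, and this yields every point of the curve at once.

After fixing the model, we state and prove this result. We then carry it over to large-margin halfspaces and single-index models.

\subsection{Related Work}

Tradeoffs between time and sample size were first proved for specially constructed classes \cite{DGR,Servedio,SST}, and for such classes they can now be based on NP-hardness \cite{BKST}. For natural problems, Daniely, Linial and Shalev-Shwartz \cite{DLS13} treated halfspaces over sparse vectors, and Berthet and Rigollet \cite{BR} treated sparse principal components. These two results concern the sample size needed for polynomial time. Gradual tradeoffs are known for average-case problems such as refuting random constraints \cite{RRS}, with matching lower bounds for sum-of-squares proofs \cite{KMOW}. They take place within a polynomial range of sample sizes. Our problem is distribution-free, and its curve extends over an exponential range.

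The two algorithms mentioned above are from Shalev-Shwartz, Shamir and Sridharan \cite{SSS}, the first being an adaptation of \cite{BS}; see also \cite{BiS}. For halfspaces with margin $\gamma$, Diakonikolas, Kane and Manurangsi \cite{DKM} showed that \emph{proper} learning takes time $\exp(\gamma^{-2+o(1)})$ under the exponential time hypothesis. They also point out that the known faster improper learners use exponentially many examples. We show that they have to. Earlier hardness results for improper learning \cite{SSS,Daniely,Tiegel,DKR} place no limit on the sample size, so they cannot exceed the $\exp(\tilde O(L))$ upper bound. Esfandiari and Hajiaghayi \cite{EH} recently gave dimension-dependent algorithms for compositions of halfspaces, which also work through sinusoids and trade time for examples.

Several of our tools are borrowed. The algorithm combines random features \cite{RR}, Gaussian deconvolution \cite{SC}, exponentiated gradient \cite{KW}, and the Gaussian change of measure familiar from the dual Sudakov inequality \cite{LT}. Guessing a Gaussian vector that correlates with the target is also used in \cite{APS}. In the lower bound, turning a learner into a test for random labels follows \cite{DLS13,Daniely,KL}, and correlating a halfspace with a periodic function follows \cite{Tiegel,DKR}. Composing pseudorandom generators is classical \cite{Goldreich}, and our re-encoding of coefficients and re-randomization of secrets are in the spirit of \cite{BBTV}.

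\section{Formal Model Description}

Instances lie in the unit ball of a Hilbert space, whose inner product is given by a kernel, and labels lie in $\{\pm1\}$. A predictor is a function $h$ with values in $[-1,1]$, which predicts $+1$ with probability $(1+h(\x))/2$. Its expected 0-1 loss under a distribution $\D$ is
\[
\err(h)=\tfrac12\,\E|h(\x)-y|=\tfrac12\left(1-\E[y\,h(\x)]\right).
\]
In this notation, the sigmoid transfer function $1/(1+e^{-4Lz})$ gives the class
\[
\cH_L=\{h_\w(\x)=\tanh(2L\inner{\w,\x}) ~:~ \|\w\|\le1\}.
\]

A learning problem is specified by a benchmark $\opt(\D)$. For a class $\cH$, this is $\inf_{h\in\cH}\err(h)$. A learner receives $m$ i.i.d.\ examples, and for every $\D$ it must return a predictor whose expected error is at most $\opt(\D)+\epsilon$. The predictor need not belong to $\cH$. Following \cite{SST}, we let $T(m)=T_{\cH,\epsilon}(m)$ be the least runtime of such a learner, where the runtime also bounds the cost of evaluating the predictor.\footnote{We count worst-case time, whereas \cite{SST} count expected time. By Markov's inequality, the conventions differ by at most a factor $1/\epsilon$ in time and a factor $2$ in $\epsilon$.} Arithmetic has finite precision and the length of the program counts toward the runtime, so a learner can be simulated by a circuit with polynomial overhead.

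\subsection{A Warm-up Example}

The shape of the curve can be seen on a single sinusoid $\cos(\nu\inner{\w,\x}+\varphi)$, where $\|\w\|\le1$ and $\|\x\|=1$. If $\g\sim\N(t\w,I)$, then $\inner{\g,\x}\sim\N(t\inner{\w,\x},1)$. Hence
\begin{equation}\label{eq:warm}
\cos(\nu\inner{\w,\x}+\varphi)=\E_{\g\sim\N(t\w,I)}\left[e^{\nu^2/(2t^2)}\cos\left(\tfrac{\nu}{t}\inner{\g,\x}+\varphi\right)\right].
\end{equation}
So the sinusoid is an average of features of magnitude $B=e^{\nu^2/(2t^2)}$. We cannot sample from $\N(t\w,I)$ without knowing $\w$. However, about $e^{t^2}\poly(B)$ draws from $\N(0,I)$ can be reweighted to imitate it, and finding good weights is a convex problem. Its sample complexity grows like $B^2=e^{\nu^2/t^2}$, and only logarithmically with the number of features.

As long as $t^2\ge\nu$, the logarithms of the time and of the sample size are therefore about $t^2$ and $\nu^2/t^2$. Their product is $\nu^2$ for every $t$. A sigmoid is, up to error $\epsilon$, a combination of sinusoids with $\nu=O(L\ln(1/\epsilon))$. The next section makes this outline precise and shows that it cannot be substantially improved.

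\section{Formal derivation of the curve}

The lower bound uses the \emph{sparse learning with errors} (LWE) problem of Jain, Lin and Saha \cite{JLS}. Let $A\in\ints_q^{M\times n}$ have independent rows, each uniform among the vectors with exactly $k$ non-zero entries. Let $\s\in\ints_q^n$ be uniform, and let $\e$ have i.i.d.\ entries from a noise distribution. The task is to distinguish $(A,A\s+\e)$ from $(A,\z)$, where $\z\in\ints_q^M$ is uniform and independent of $A$.

\begin{assumption}\label{ass:lwe}
There are an integer $c$, moduli $n\le q(n)\le n^c$, and integer noise distributions with $\E|e|\le q(n)/n$, for which the following holds. For every $\delta>0$ there is $\kappa>0$ such that, for every sufficiently large constant $k$ and all sufficiently large $n$, no circuit of size $2^{n^{1-\delta}}$ solves sparse LWE with $M\le n^{\kappa k}$ equations with advantage $1/\ln n$.
\end{assumption}

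A concrete candidate is a prime $q\in[n^2,2n^2]$ with discrete Gaussian noise of width $n$. The assumption is the LWE counterpart of the usual conjecture for noisy $k$-XOR. The best known attacks with $n^{\kappa k}$ equations take time $\exp(n^{1-O(\kappa)})$ \cite{JLS,ABK}, and \cite{BBTV} give supporting lower bounds for low-degree tests. It is an average-case assumption, and is not known to follow from worst-case lattice problems.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $L\ge1$, $0<\epsilon\le1/2$ and $m\ge CL^2\ln(1/\epsilon)/\epsilon^2$, and put $\Lambda=L\ln(1/\epsilon)$.
\begin{itemize}
\item Unconditionally,
\[
\ln T_{\cH_L,\epsilon}(m)~\le~C\left(\Lambda+\frac{\Lambda^2}{\ln(m/L^2)}\right).
\]
\item Under Assumption \ref{ass:lwe}, for every $\delta>0$ there is $L_0$ such that, if $L\ge L_0$ and $e^{-L}\le\epsilon\le1/L$, then
\[
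\ln T_{\cH_L,\epsilon}(m)~\ge~\Lambda^{-\delta}\left(\Lambda+\frac{\Lambda^2}{\ln m}\right).
\]
\end{itemize}
\end{theorem}

In the range of the second item we have $m\ge L^4$, so $\ln(m/L^2)\ge\frac12\ln m$ and the two bounds agree up to a factor $\Lambda^{o(1)}$. For $\epsilon=1/L$ the curve is drawn below.

\begin{center}
\begin{tikzpicture}[xscale=4.2,yscale=1.5]
\draw[->,very thick] (0,0.4) -- (0,2.4) node[above] {$T(m)$};
\draw[->,very thick] (0,0.4) -- (1.6,0.4) node[right] {$m$};
\draw[blue,very thick] (0.1,2) -- (1.1,1) -- (1.55,1);
\draw[dashed,gray] (0,2) -- (0.1,2) -- (0.1,0.4);
\draw[dashed,gray] (0,1.5) -- (0.6,1.5) -- (0.6,0.4);
\draw[dashed,gray] (0,1) -- (1.1,1) -- (1.1,0.4);
\node[left] at (0,2) {$\exp(L^{2\pm o(1)})$};
\node[left] at (0,1.5) {$\exp(L^{2-\alpha\pm o(1)})$};
\node[left] at (0,1) {$\exp(L^{1\pm o(1)})$};
\node[below] at (0.1,0.4) {$\poly(L)$};
\node[below] at (0.6,0.4) {$\exp(L^\alpha)$};
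\node[below] at (1.1,0.4) {$\exp(L)$};
\end{tikzpicture}
\end{center}

We prove the lower bound first, in three steps, and then give the algorithm.

\subsubsection*{Hardness for Polynomially Many Equations Extends to Many More}

To defeat a learner with $m$ examples we need more than $m$ pseudorandom equations. The next lemma provides $e^\mu$ of them, on the same $n$ variables and with sparsity close to $\mu$. For an integer $Q\ge2$, let $\G_Q$ be the group $\{0,\frac1Q,\ldots,\frac{Q-1}{Q}\}$ with addition modulo $1$.

\begin{lemma}\label{lem:stretch}
Suppose Assumption \ref{ass:lwe} holds and fix $0<\delta<1/2$. Let $n$ be sufficiently large, $q=q(n)$, and $1\le\mu\le n^{1-2\delta}$. There are integers $K=O(\mu^{1+\delta})$ and $2\le Q\le M$, with $\mu\le\ln M=O(\mu\ln n)$, and a distribution over $A\in\ints_q^{M\times n}$, $\s\in\ints_q^n$ and $\bb\in\G_Q^M$, such that:
\begin{enumerate}
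\item[(i)] every row of $A$ has at most $K$ non-zero entries;
\item[(ii)] $\E\cos\big(2\pi(b_i-(A\s)_i/q)\big)\ge3/4$ for every $i$;
\item[(iii)] circuits of size $2^{n^{1-\delta}-1}$ distinguish $(A,\bb)$ from $A$ paired with an independent uniform element of $\G_Q^M$ with advantage at most $2/\ln n$.
\end{enumerate}
The implied constants do not depend on $n$ or $\mu$.
\end{lemma}

\begin{proof}
We use the right-hand side of each system as the secret of a much larger one. Take $\kappa$ from the assumption. Fix $k$ so large that the assumption applies and that $a=\lfloor\kappa k/(c+1)\rfloor$ satisfies $a\ge2$ and $2\le k\le a^{1+\delta}$. Let $J$ be the least positive integer with $a^J\ge\mu$. Then $a^J\le a\mu$, so $K=k^J\le(a\mu)^{1+\delta}$. Put
\[
n_j=n^{a^{j-1}},\qquad q_j=q(n_j),\qquad M_j=n_j^{a(c+1)},\qquad M=M_J,\qquad Q=q_1\cdots q_J .
\]
Then $n_{j+1}q_{j+1}\le M_j\le n_j^{\kappa k}$ and $Q\le M=n^{(c+1)a^J}$, so $M$ has the stated size.

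For each $j\le J$, independently draw a sparse LWE matrix $A_j\in\ints_{q_j}^{M_j\times n_j}$, its noise vector $\e_j$, and a vector $\bd_j$ with i.i.d.\ entries uniform on $\G_Q\cap[0,1/q_j)$. Let $\boldsymbol\eta_j=\e_j/q_j+\bd_j$. Each entry of $\boldsymbol\eta_j$ has expected absolute value at most $2/n$.

Multiplying by $A_j$ would blow up the noise of the earlier levels, so for $j\ge2$ we replace $A_j$ by a 0-1 matrix. Identify the pairs $(p,\beta)\in[n_j]\times\ints_{q_j}$ with distinct elements of $[M_{j-1}]$. Let $C_j\in\{0,1\}^{M_j\times M_{j-1}}$ have a one in row $i$ and column $(p,\beta)$ exactly when $(A_j)_{ip}=\beta\ne0$. Each row of $C_j$ has $k$ ones. For $\s'\in\ints_{q_j}^{n_j}$, let $\tilde\s'\in\G_Q^{M_{j-1}}$ have entry $\beta s'_p/q_j$ at $(p,\beta)$ and zeros elsewhere. Then
\begin{equation}\label{eq:lift}
C_j\tilde\s'=A_j\s'/q_j \pmod 1 .
\end{equation}
Now draw $\s\in\ints_q^n$ uniformly and define
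\[
\bb_1=A_1\s/q+\boldsymbol\eta_1,\qquad \bb_j=C_j\bb_{j-1}+\boldsymbol\eta_j,\qquad \bb=\bb_J,\qquad A=C_J\cdots C_2A_1 \bmod q,
\]
where the vectors are reduced modulo $1$.

A row of $A$ is a sum of $k^{J-1}$ rows of $A_1$, which gives (i). Modulo $1$, we have $\bb-A\s/q=\sum_jC_J\cdots C_{j+1}\boldsymbol\eta_j$. The noise is independent of the matrices, so each entry of this sum has expected absolute value at most
\[
\sum_{j=1}^J 2k^{J-j}/n~\le~2K/n~=~O(n^{-\delta}).
\]
This gives (ii).

For (iii), let $P_0$ be the distribution of $(A,\bb)$. For $j\ge 1$, let $P_j$ be its distribution when $\bb_j$ is replaced by an independent uniform vector and the later levels are computed as before. We must compare $P_0$ with $P_J$. Given a sparse LWE challenge $(A_j,\z)$, draw a uniform $\br\in\G_Q^{M_{j-1}}$ and set
\[
\bb_j=\z/q_j+\bd_j+C_j\br ,
\]
omitting the last term if $j=1$. Then draw the other matrices and compute the later levels. If $\z$ is uniform, then $\z/q_j+\bd_j$ is uniform on $\G_Q^{M_j}$, and we obtain $P_j$. If $\z=A_j\s'+\e_j$, we obtain $P_{j-1}$. This is immediate for $j=1$. For $j\ge2$, Eq.~(\ref{eq:lift}) gives $\bb_j=C_j(\tilde\s'+\br)+\boldsymbol\eta_j$, where $\tilde\s'+\br$ is uniform and independent of the matrices and the noise.

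After fixing its random choices by averaging, this transformation is a circuit of size $\poly(M)\le2^{n^{1-\delta}-1}$. So a circuit as in (iii) distinguishes $P_{j-1}$ from $P_j$ with advantage at most $1/\ln n_j$. Finally, $\sum_j1/\ln n_j\le2/\ln n$.
\end{proof}

\subsubsection*{Detecting a Sinusoid from $m$ Samples is Hard}

The lower bound needs only one property of the learning problem.

\begin{definition}\label{def:detect}
A learning problem \emph{detects frequency $\nu$ at accuracy $\epsilon$} if the following holds in every finite dimension. Whenever a random pair $(\bv,y)$ with $\|\bv\|\le1$ satisfies
\begin{equation}\label{eq:corr}
\E[y\cos(\inner{\bu,\bv}+\varphi)]\ge1/4
\end{equation}
for some $\|\bu\|\le\nu$ and $\varphi\in\reals$, the distribution of $(\x,y)$ with $\x=(\bv,1)/\sqrt2$ has $\opt\le1/2-4\epsilon$.
\end{definition}

\begin{proposition}\label{prop:lower}
Suppose Assumption \ref{ass:lwe} holds, fix $\delta_0>0$, and let $\nu$ be sufficiently large. If a problem detects frequency $\nu$ at an accuracy $\epsilon\in[\exp(-\nu^{2/3}),1/100]$, then for every $m\ge1/\epsilon$,
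\[
\ln T(m)\ge\nu^{-\delta_0}\left(\nu+\nu^2/\ln m\right).
\]
\end{proposition}

We use two lemmas, both proved in Appendix \ref{app:tech}. The first turns equations into examples, and the second turns a learner into a test.

\begin{lemma}\label{lem:examples}
Let $(A,\s,\bb)$ be any random triple satisfying (i) and (ii) of Lemma \ref{lem:stretch}, and let $\ell=\lceil\log_2q\rceil$. There is an efficient randomized map from $(A,\bb)$ to a list $(\bv_i,y_i)_{i\le M}$ with $\|\bv_i\|\le1$ that has the following properties. With probability at least $1/6$, the uniform distribution on the list satisfies Eq.~(\ref{eq:corr}) for some $\varphi$ and some $\bu$ with $\|\bu\|\le2\pi\ell\sqrt{nK}$ and $\max_i|\inner{\bu,\bv_i}|\le2\pi\ell K$. If $\bb$ is replaced by an independent uniform vector, the labels are i.i.d.\ uniform and independent of the $\bv_i$.
\end{lemma}

\begin{lemma}\label{lem:test}
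Suppose a learner achieves excess error $\epsilon\le1/100$ with $m$ examples in time $T$, and let $M\ge m/\epsilon^3$. There is a test on lists of $M$ examples in $\reals^d$, running in time $\poly(T,M,d)$, with the following properties. It accepts with probability at least $0.9$ if the uniform distribution on the list has $\opt\le1/2-4\epsilon$. It accepts with probability at most $0.01$ if the labels are i.i.d.\ uniform and independent of the instances.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\delta=\min\{\delta_0/9,1/50\}$. We first show that a learner with $m$ examples and runtime $T$ satisfies
\begin{equation}\label{eq:claim}
\ln T\ge\nu^{2-5\delta}/\mu\qquad\text{whenever}\qquad\ln(m/\epsilon^3)\le\mu\le\nu^{1-4\delta}.
\end{equation}
Take $n=\lceil\nu^{2-2\delta}/\mu\rceil$. Then $\nu^{1+2\delta}\le n\le\nu^2$, so $\mu\le n^{1-2\delta}$ and Lemma \ref{lem:stretch} applies. It gives $M\ge m/\epsilon^3$ equations with
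\[
nK=O(\nu^{2-2\delta}\mu^\delta)=O(\nu^{2-\delta}).
\]
Since $\ell=O(\ln\nu)$, we have $2\pi\ell\sqrt{nK}\le\nu$ for large $\nu$.

Apply Lemma \ref{lem:examples}, map each $\bv_i$ to $(\bv_i,1)/\sqrt2$, and run the test of Lemma \ref{lem:test}. By Definition \ref{def:detect}, this distinguishes $\bb$ from uniform with advantage at least $0.9/6-0.01>0.1$. By (iii), its size $\poly(T,M)$ exceeds $2^{n^{1-\delta}-1}$. As $\ln M=o(n^{1-\delta})$, we get $\ln T=\Omega(n^{1-\delta})$. Since $n^{1-\delta}\ge\nu^{2-4\delta}/\mu$, Eq.~(\ref{eq:claim}) follows.

If $4\ln m\le\nu^{1-4\delta}$, use $\mu=4\ln m$. This gives $\ln T\ge\frac18\nu^{-5\delta}(\nu+\nu^2/\ln m)$, as required.

Otherwise $\nu+\nu^2/\ln m\le5\nu^{1+4\delta}$, and it suffices to show that $\ln T>\frac12\nu^{1-4\delta}$. Suppose not. The learner reads at most $T$ examples, so we may apply Eq.~(\ref{eq:claim}) with $T$ in place of $m$ and with $\mu=\nu^{1-4\delta}$. It gives $\ln T\ge\nu^{1-\delta}$, a contradiction.
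\end{proof}

\subsubsection*{Sigmoids Detect Sinusoids of Frequency Almost $\Lambda$}

Labels that correlate with a sinusoid must correlate with some shifted sigmoid. The following quantitative version is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:wave}
Let $\xi,r\ge1$, and let $(z,y)$ be a random pair in $[-r,r]\times\{\pm1\}$ with $\E[y\cos(\xi z+\varphi)]\ge1/4$. Then there is $\theta$ with $|\theta|\le r+\xi+2$ and $|\E[y\tanh(z-\theta)]|\ge e^{-3\xi}/(25r)$.
\end{lemma}

Let $L$ be large and $e^{-L}\le\epsilon\le1/L$. Put
\begin{equation}\label{eq:nu}
\xi=1+\tfrac13\ln\tfrac{1}{L\epsilon},\qquad r=L/5000,\qquad\nu=r\xi .
\end{equation}
Suppose Eq.~(\ref{eq:corr}) holds with $\|\bu\|\le\nu$, and apply the lemma to $z=\inner{\bu,\bv}/\xi$. We get $|\theta|\le L$ and a correlation of at least $200e^{-3}\epsilon\ge8\epsilon$ in absolute value. The two vectors
\begin{equation}\label{eq:w}
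\w=\pm\frac{(\bu/\xi,\,-\theta)}{\sqrt2\,L}
\end{equation}
have norm at most $1$ and satisfy $h_\w(\x)=\pm\tanh(z-\theta)$. One of them has error at most $1/2-4\epsilon$. Thus $\cH_L$ detects frequency $\nu$ at accuracy $\epsilon$.

Since $\xi\le L$, we have $\ln(1/\epsilon)\le3\xi+\ln L=O(\sqrt\nu)$, so Proposition \ref{prop:lower} applies. Moreover, $\Lambda/(15000\ln L)\le\nu\le\Lambda$. Taking $\delta_0=\delta/2$ proves the second item of Theorem \ref{thm:main}.

\subsubsection*{Learning in Time $\exp(O(\Lambda+\Lambda^2/\ln(m/L^2)))$ is Possible with $m$ Samples}

Let $R=\ln(4/\epsilon)>2$. For a parameter $\lambda\in[0,LR]$, to be chosen later, put
\[
\sigma^2=\frac{2(R+\lambda)}{R^2},\qquad t=\frac{2L}{\sigma},\qquad B=20e^\lambda,\qquad
\Phi(z)=\int_0^R\frac{\sin(\sigma\xi z)\,e^{\sigma^2\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi .
\]
Let $Z$ denote a standard Gaussian variable. We need three lemmas, whose proofs are in Appendix \ref{app:tech}. The first is the analogue of Eq.~(\ref{eq:warm}) for the sigmoid.

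\begin{lemma}\label{lem:deconv}
For all real $z$, we have $|\Phi(z)|\le B$ and $|\E\,\Phi(tz+Z)-\tanh(2Lz)|\le\epsilon/4$.
\end{lemma}

The second allows us to draw the features without knowing $\w$.

\begin{lemma}\label{lem:hull}
Let $\Psi:\reals\to[-B,B]$ be measurable and $\|\w\|\le1$. Let $\g_1,\ldots,\g_N\sim\N(0,I)$ be independent, where $N\ge e^{t^2}(8B/\epsilon)^2$. There is a probability vector $\alpha^*$, depending only on $t\w$ and the $\g_j$, such that for every unit vector $\x$,
\[
\E_{\g_1,\ldots,\g_N}\Big|\sum_j\alpha^*_j\Psi(\inner{\g_j,\x})-\E_Z\Psi(t\inner{\w,\x}+Z)\Big|\le\epsilon/4 .
\]
\end{lemma}

The third reduces the kernel space to finite dimension. It is a Euclidean version of the span argument in \cite[Lemma 2]{SST}.

\begin{lemma}\label{lem:span}
Let $\|\w\|\le1$, and let $\x,\x_1,\ldots,\x_{m_1}$ be i.i.d.\ in the unit ball. There is a vector $\w'$ in the span of $\x_1,\ldots,\x_{m_1}$, independent of $\x$, with $\|\w'\|\le1$ and $\E\inner{\w-\w',\x}^2\le1/m_1$.
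\end{lemma}

The learner works as follows.
\begin{itemize}
\item Draw $m_1=\lceil64L^2/\epsilon^2\rceil$ instances, and use the kernel to compute an orthonormal basis of their span. For any $\x$, let $\Pi\x$ be the coordinates of its projection on this span. Let $\bar\x=(\Pi\x,\sqrt{1-\|\Pi\x\|^2})$, which is a unit vector.
\item Draw $N=\lceil e^{t^2}(8B/\epsilon)^2\rceil$ standard Gaussian vectors $\g_j$. For a probability vector $\alpha\in\reals^N$, define $f_\alpha(\x)=\sum_j\alpha_j\Phi(\inner{\g_j,\bar\x})$.
\item Run exponentiated gradient on the losses $\alpha\mapsto\frac12|f_\alpha(\x)-y|$ of $m_2=\lceil2B^2\ln N/\epsilon^2\rceil$ fresh examples. Let $\bar\alpha$ be the average iterate, and return $f_{\bar\alpha}$ clipped to $[-1,1]$.
\end{itemize}

To bound the error, fix $\w$, take $\w'$ from Lemma \ref{lem:span}, and write $F(\alpha)=\frac12\E_{(\x,y)}|f_\alpha(\x)-y|$. Since $\tanh$ is $1$-Lipschitz, $\E|h_\w-h_{\w'}|\le2L/\sqrt{m_1}\le\epsilon/4$. Since $\w'$ lies in the span, $\inner{(\Pi\w',0),\bar\x}=\inner{\w',\x}$. Lemmas \ref{lem:deconv} and \ref{lem:hull} therefore give a vector $\alpha^*$, determined by $\w$ and the first two steps, with $\E|f_{\alpha^*}-h_{\w'}|\le\epsilon/2$. Hence
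\[
\E\,F(\alpha^*)\le\err(h_\w)+3\epsilon/8 .
\]

The losses in the third step are convex, and their subgradients have entries in $[-B/2,B/2]$. For such losses, exponentiated gradient has regret at most $B\sqrt{m_2\ln N/2}$ (apply \cite[Theorem 2.2]{CBL} to the linearized losses). Taking expectations and using Jensen's inequality,
\[
\E\,F(\bar\alpha)\le\E\,F(\alpha^*)+B\sqrt{\frac{\ln N}{2m_2}}\le\err(h_\w)+7\epsilon/8 .
\]
Clipping can only decrease the loss, so the excess error is below $\epsilon$.\footnote{The remaining $\epsilon/8$ covers numerical errors. We may truncate the Gaussian vectors at norm $\poly(BL/\epsilon)$. The integrand defining $\Phi$ then has derivative at most $\poly(BL/\epsilon)$, so a Riemann sum with $\poly(BL/\epsilon)$ terms evaluates $\Phi$ accurately enough.}

It remains to choose $\lambda$. We have $t^2=2L^2R^2/(R+\lambda)\le2L^2R$, so $\ln N=O(L^2R)$. Thus $m_1+m_2\le C_0e^{2\lambda}L^2R/\epsilon^2$ for an absolute constant $C_0$. Take
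\[
\lambda=\min\left\{LR,~\frac12\ln\frac{m\epsilon^2}{C_0L^2R}\right\}.
\]
This is non-negative if $C$ is large enough, and it ensures $m_1+m_2\le m$. If $\lambda=LR$, then $t^2\le2LR=O(\Lambda)$. Otherwise $\ln(m/L^2)=2\lambda+\ln(C_0R/\epsilon^2)=O(R+\lambda)$, so $t^2=O(\Lambda^2/\ln(m/L^2))$. Training and prediction take time $\poly(N,B,L,1/\epsilon)=\exp(O(t^2+\Lambda))$. This completes the proof of Theorem \ref{thm:main}.

\section{Curves for other natural learning problems}

Both halves of the proof depend mainly on which frequencies a class contains. We now apply them to two further problems. The lower bounds in Subsections \ref{sec:margin} and \ref{sec:sim} are under Assumption \ref{ass:lwe}.

\subsection{Agnostic Learning of Large-Margin Halfspaces}\label{sec:margin}

Here the benchmark is the margin error, $\opt(\D)=\inf_{\|\w\|\le1}\Pr[y\inner{\w,\x}\le\gamma]$. As observed in \cite{SSS}, for $L=\ln(2/\epsilon)/(4\gamma)$ the error of $h_\w$ exceeds the margin error of $\w$ by at most $\epsilon/2$. So the upper bound of Theorem \ref{thm:main} applies, with $\Lambda=O(\ln^2(1/\epsilon)/\gamma)$.

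Conversely, for small $\gamma$ and $\epsilon\le\gamma$, the problem detects frequency $\nu=1/(100\gamma)$. To see this, suppose Eq.~(\ref{eq:corr}) holds, and let $z=\inner{\bu,\bv}$ and $f(\theta)=\cos(\theta+\varphi)$. Choose $r\in[\nu,\nu+\pi]$ with $\cos r=0$. Then $f(r)+f(-r)=0$, and so
\[
f(z)=\frac12\int_{-r}^rf'(\theta)\,\sign(z-\theta)\,d\theta .
\]
Let $\varsigma(\theta)\in\{\pm1\}$ be the sign of $f'(\theta)$, and let $p(\theta)=\Pr[\varsigma(\theta)y(z-\theta)\le\frac1{16}]$. Then
\[
1-2p(\theta)\ge\E[\varsigma(\theta)\,y\,\sign(z-\theta)]-2\Pr\left[|z-\theta|\le\tfrac1{16}\right].
\]
Multiply by $|f'(\theta)|/2\le1/2$ and integrate over $[-r,r]$. The right side gives at least $\frac14-\frac18$, and the total weight is at most $r$. Hence $p(\theta)\le\frac12-\frac1{16r}$ for some $|\theta|\le r$. This $p(\theta)$ is the error of $\w=\varsigma(\theta)(\bu,-\theta)/(\sqrt2r)$ at margin $1/(32r)$. Since $\|\w\|\le 1$ and $r\le1/(64\gamma)$, we get $\opt\le1/2-4\epsilon$.

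By Proposition \ref{prop:lower}, for $\gamma^{O(1)}\le\epsilon\le\gamma$ and $m\ge(\gamma\epsilon)^{-3}$ we conclude that
\[
\ln T(m)=\gamma^{\pm o(1)}\left(\frac1\gamma+\frac1{\gamma^2\ln m}\right).
\]
In particular, with polynomially many examples, improper learners obey the same $\exp(\gamma^{-2+o(1)})$ lower bound that \cite{DKM} proved for proper ones.

\subsection{Agnostic Learning of Single-Index Models}\label{sec:sim}

Now let the transfer function be unknown as well. The class consists of all $\x\mapsto\psi(\inner{\w,\x})$, where $\|\w\|\le1$ and $\psi:[-1,1]\to[-1,1]$ is $1$-Lipschitz. Let $\epsilon$ be small. The class detects frequency $\nu=1/(50\epsilon)$: take $\w=(\bu/\nu,0)$ and $\psi(z)=\cos(\sqrt2\nu z+\varphi)/(\sqrt2\nu)$, whose correlation with $y$ is at least $1/(4\sqrt2\nu)\ge8\epsilon$.

For the upper bound, extend $\psi$ by reflection to a $1$-Lipschitz function of period $4$. By Jackson's theorem, it is uniformly within $\epsilon/4$ of a trigonometric polynomial of degree $D=O(1/\epsilon)$. The polynomial is bounded by $2$, so its coefficients are bounded by $4$. It is therefore a convex combination of the functions $\pm W\cos(\pi jz/2)$ and $\pm W\sin(\pi jz/2)$, where $0\le j\le D$ and $W=4(2D+1)$. By Eq.~(\ref{eq:warm}), each of these equals $\E\,\Psi(tz+Z)$ for a sinusoid $\Psi$ bounded by $B=We^{\pi^2D^2/(8t^2)}$.

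Run the same learner with $m_1=\lceil 64/\epsilon^2\rceil$, attaching all $O(D)$ of these functions $\Psi$ to each $\g_j$. The error analysis is unchanged, except that there are now $O(DN)$ features. Take $t^2=\max\{D,\pi^2D^2/\ln m\}$. The runtime is then $\exp(O(t^2))$, and the number of examples is $O(m^{1/4}\epsilon^{-6})$, which is at most $m$ for $m\ge\epsilon^{-9}$. Together with Proposition \ref{prop:lower}, this gives, for all such $m$,
\[
\ln T(m)=\epsilon^{\pm o(1)}\left(\frac1\epsilon+\frac1{\epsilon^2\ln m}\right).
\]

The three curves are collected below, for any fixed $0<\alpha\le1$.
\begin{center}
\begin{tabular}{l|c|c}
& Samples & Optimal time \\ \hline
Sigmoid halfspaces, $\epsilon=1/L$ & $\exp(L^\alpha)$ & $\exp(L^{2-\alpha\pm o(1)})$ \\
Margin halfspaces, $\epsilon=\gamma$ & $\exp((1/\gamma)^\alpha)$ & $\exp((1/\gamma)^{2-\alpha\pm o(1)})$ \\
Single-index models & $\exp((1/\epsilon)^\alpha)$ & $\exp((1/\epsilon)^{2-\alpha\pm o(1)})$
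\end{tabular}
\end{center}

\subsection{Additional Lower Bounds}

Appendix \ref{app:more} gives two lower bounds for $\cH_L$ that do not use Assumption \ref{ass:lwe}. The first derives the left end of the curve from the hardness of noisy $k$-XOR, already for constant $\epsilon$. The second is unconditional. It shows that statistical query learners cannot improve our exponent by more than a constant factor, including its dependence on $\epsilon$.

\section{Discussion}

We have determined how the training time of kernel halfspaces depends on the sample size, confirming under Assumption \ref{ass:lwe} the inverse dependence conjectured in \cite{SST}. The quadratic exponent of exhaustive search is unavoidable with polynomially many examples, and the exponential sample of the kernel relaxation is unavoidable at its runtime. Between these extremes, squaring the sample size roughly halves the exponent in the runtime of our algorithm.

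Three questions remain. Our lower bound on the whole curve requires $\epsilon\le1/L$, and the curve for a fixed $\epsilon$ may be different. For general algorithms, a factor $\Lambda^{o(1)}$ still separates the two exponents. Finally, it would be valuable to base the lower bound on worst-case lattice problems. By Lemma \ref{lem:stretch}, it would suffice to do so for polynomially many equations of constant sparsity.

\appendix

\section{Technical Results}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:examples}}

Write each entry of the $i$-th row of $A$ with $\ell$ binary digits. This gives a vector in $\{0,1\}^{n\ell}$ with at most $K\ell$ ones. Divide it by $\sqrt{K\ell}$ to obtain $\bv_i$. Let the coordinate of $\bu$ for variable $p$ and digit $j\in\{0,\ldots,\ell-1\}$ be $2\pi\sqrt{K\ell}$ times the fractional part of $2^js_p/q$. Both stated bounds on $\bu$ follow, and
\[
\inner{\bu,\bv_i}=2\pi(A\s)_i/q\pmod{2\pi}.
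\]

Draw one phase $\varphi$ uniformly from $\{0,\pi/2\}$, and draw the labels independently with means $\cos(2\pi b_i+\varphi)$. If $\bb$ is uniform and independent of $A$, then given $A$ and $\varphi$ the labels are independent with mean zero. In the other case, averaging over $\varphi$ and using (ii),
\[
\E[y_i\cos(\inner{\bu,\bv_i}+\varphi)]=\tfrac12\,\E\cos(2\pi b_i-\inner{\bu,\bv_i})\ge3/8 .
\]
The average of $y_i\cos(\inner{\bu,\bv_i}+\varphi)$ over $i$ is at most $1$. It is therefore at least $1/4$ with probability at least $(\frac38-\frac14)/\frac34=\frac16$.

\subsection{Proof of Lemma \ref{lem:test}}

Run the learner on $m$ examples drawn from the list with replacement, and compute $S=\frac1M\sum_iy_ih(\x_i)$ for its output $h$. Repeat $\lceil1/\epsilon\rceil$ times independently, and accept if some run has $S\ge3\epsilon$.

If $\opt\le1/2-4\epsilon$, then $\E S\ge6\epsilon$. Since $S\le1$, each run accepts with probability at least $3\epsilon$. All runs fail with probability at most $e^{-3}<0.1$.

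If the labels are random, fix a run and condition on the instances, the learner's coins, the sampled indices and their labels. This determines $h$. The sampled indices contribute at most $m/M\le\epsilon$ to $S$. By Hoeffding's inequality, the others contribute $2\epsilon$ or more with probability at most $e^{-2M\epsilon^2}\le e^{-2/\epsilon}$. A union bound over the runs gives less than $0.01$.

\subsection{Proof of Lemma \ref{lem:wave}}

Let $\Gamma(\theta)=\E[y\tanh(z-\theta)]$, so that $\Gamma'(\theta)=-\E[y\,\sech^2(z-\theta)]$. The Fourier transform of $\sech^2$ gives
\[
\int_\reals\sech^2(z-\theta)\cos(\xi\theta+\varphi)\,d\theta=\frac{\pi\xi}{\sinh(\pi\xi/2)}\cos(\xi z+\varphi).
\]
Since $\sinh x\le xe^x$ for $x\ge0$, the coefficient on the right is at least $2e^{-2\xi}$. Therefore
\[
-\int_\reals\Gamma'(\theta)\cos(\xi\theta+\varphi)\,d\theta\ge\tfrac12e^{-2\xi}.
\]
Let $\rho=r+\xi+2\le4r\xi$. The region $|\theta|>\rho$ contributes at most $2(1-\tanh(\xi+2))\le4e^{-2\xi-4}\le0.1e^{-2\xi}$ to this integral. Integrating by parts, the region $|\theta|\le\rho$ contributes at most $(2+2\xi\rho)\max_{|\theta|\le\rho}|\Gamma(\theta)|$. Since $2+2\xi\rho\le10r\xi^2\le10re^\xi$, the maximum is at least $0.04e^{-3\xi}/r$.

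\subsection{Proof of Lemma \ref{lem:deconv}}

We use a standard identity, and a bound that follows from $1/(1-e^{-x})\le1+1/x$:
\[
\tanh x=\int_0^\infty\frac{\sin(\xi x)}{\sinh(\pi\xi/2)}\,d\xi,\qquad\qquad
\frac1{\sinh(\pi\xi/2)}\le2e^{-\pi\xi/2}\left(1+\frac1{\pi\xi}\right).
\]
As $R>2$, truncating the integral at $R$ changes it by at most $2e^{-\pi R/2}\le e^{-R}=\epsilon/4$. Since $\sigma t=2L$, we have $\E\sin(\sigma\xi(tz+Z))=e^{-\sigma^2\xi^2/2}\sin(2L\xi z)$. So $\E\,\Phi(tz+Z)$ is exactly the truncated integral at $x=2Lz$. This proves the second claim.

For the first claim, let $0\le\xi\le R$. Then $\sigma^2\xi^2/2=(R+\lambda)(\xi/R)^2\le\xi+\lambda\xi/R$. By convexity, $e^{\lambda\xi/R}\le1+\xi e^\lambda$. Hence
\[
0\le e^{\sigma^2\xi^2/2}-1\le e^\xi(1+\xi e^\lambda)-1\le2\xi e^{\xi+\lambda}.
\]
Write $e^{\sigma^2\xi^2/2}=1+(e^{\sigma^2\xi^2/2}-1)$ in the definition of $\Phi$. The first term gives the truncated integral at $x=\sigma z$, which is at most $2$ in absolute value. The second gives at most
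\[
4e^\lambda\int_0^\infty(\xi+1/\pi)\,e^{-(\pi/2-1)\xi}\,d\xi\le16e^\lambda .
\]
Thus $|\Phi|\le2+16e^\lambda\le B$.

\subsection{Proof of Lemma \ref{lem:hull}}

Let $\rho_j=\exp(t\inner{\g_j,\w}-t^2\|\w\|^2/2)$ be the likelihood ratio of $\N(t\w,I)$ to $\N(0,I)$ at $\g_j$. Then $\E\rho_j=1$ and $\E\rho_j^2=e^{t^2\|\w\|^2}\le e^{t^2}$. Put
\[
\bar\rho=\frac1N\sum_j\rho_j,\qquad\alpha_j^*=\frac{\rho_j}{N\bar\rho},\qquad f=\sum_j\alpha_j^*\Psi(\inner{\g_j,\x}).
\]
The product $\bar\rho f$ is an average of $N$ i.i.d.\ terms $\rho_j\Psi(\inner{\g_j,\x})$. Each has mean $\E\,\Psi(t\inner{\w,\x}+Z)$ and variance at most $B^2e^{t^2}$. So the expected distance of $\bar\rho f$ from this mean is at most $Be^{t^2/2}/\sqrt N\le\epsilon/8$. Also, $\E|f-\bar\rho f|\le B\,\E|1-\bar\rho|\le Be^{t^2/2}/\sqrt N\le\epsilon/8$. Adding the two bounds proves the lemma.

\subsection{Proof of Lemma \ref{lem:span}}

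Let $\br_j$ be the component of $\w$ orthogonal to $\x_1,\ldots,\x_j$, with $\br_0=\w$. The vector $\br_j$ is orthogonal to both $\x_j$ and $\br_{j-1}-\br_j$. Hence
\[
\inner{\br_{j-1},\x_j}^2=\inner{\br_{j-1}-\br_j,\x_j}^2\le\|\br_{j-1}-\br_j\|^2=\|\br_{j-1}\|^2-\|\br_j\|^2 .
\]
The right sides sum to at most $1$, so some $j\le m_1$ has $\E\inner{\br_{j-1},\x_j}^2\le1/m_1$. Since $\x_j$ is independent of $\br_{j-1}$, we may replace it by $\x$. Take $\w'=\w-\br_{j-1}$, which is an orthogonal projection of $\w$.

\section{Additional Lower Bounds}\label{app:more}

\subsection{Polynomial Sample Size and Constant Accuracy}

Noisy $k$-XOR is the sparse LWE problem with $q=2$ and Bernoulli noise, here of rate $1/8$. The hypothesis of the next theorem is a strong form of a standard assumption \cite{Alekhnovich,Daniely}. It agrees with the known algorithms and sum-of-squares lower bounds \cite{RRS,KMOW}.

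\begin{theorem}
Suppose that for every integer $p\ge1$ and every $\delta>0$ there is $k$ such that, for large $n$, circuits of size $2^{n^{1-\delta}}$ cannot solve noisy $k$-XOR with $n^p$ equations with advantage $1/10$. Then for every $p$ and $\delta$ there is a constant $\epsilon>0$ such that $T_{\cH_L,\epsilon}(L^p)\ge\exp(L^{2-\delta})$ for all large $L$.
\end{theorem}

\begin{proof}
We may assume $\delta<1$. Take the $k$ given for $p$ and $\delta/3$, and let $\epsilon=1/(30000k)$ and $n=\lfloor L^2/(4\pi^2k)\rfloor$. Let $\bb$ be half the right-hand side of the system. Then Lemma \ref{lem:examples} applies with $q=Q=2$ and $K=k$. With probability at least $1/6$ it gives Eq.~(\ref{eq:corr}), with $\|\bu\|\le L$ and $|\inner{\bu,\bv_i}|\le2\pi k$.

In that event, Lemma \ref{lem:wave} with $\xi=1$ and $r=2\pi k$ gives a correlation of at least $e^{-3}/(50\pi k)\ge8\epsilon$. By Eq.~(\ref{eq:w}), it is attained in $\cH_L$. For large $L$ we have $n^p\ge L^p/\epsilon^3$, so Lemma \ref{lem:test} gives a distinguisher of size $\poly(T,n^p)$ and advantage above $1/10$. Hence $\ln T=\Omega(n^{1-\delta/3})$, which exceeds $L^{2-\delta}$ for large $L$.
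\end{proof}

\subsection{Statistical Query Learners}

A statistical query learner submits functions of $(\x,y)$ with values in $[-1,1]$, and receives their expectations up to a tolerance $\tau$. The quantity $1/\tau^2$ plays the role of $m$. The proof below follows the correlation argument of \cite{BFJKMR}.

\begin{theorem}
There is a constant $c_0>0$ such that the following holds for all large $L$. If $e^{-L}\le\epsilon\le L^{-2}$ and $e^{-c_0\Lambda}\le\tau\le\epsilon$, then learning $\cH_L$ to excess error $\epsilon$ requires $\exp(\Omega(\Lambda^2/\ln(1/\tau)))$ queries of tolerance $\tau$.
\end{theorem}

\begin{proof}
For $\epsilon\le L^{-2}$, the frequency in Eq.~(\ref{eq:nu}) is $\nu=\Theta(\Lambda)$. Let $n=\lfloor\nu^2/(2\ln(2/\tau^2))\rfloor$. If $c_0$ is small enough, then $n\ge2\nu$ and $n\ge100\ln(1/\tau)$. Let $\bv$ be uniform on $\{\pm1/\sqrt n\}^n$. For $\s\in\{\pm1\}^n$, let $f_\s(\bv)=\cos(\nu\inner{\s,\bv}/\sqrt n)$, and let $\D_\s$ have $\x=(\bv,1)/\sqrt2$ and $\E[y\mid\bv]=f_\s(\bv)$. If $\s$ and $\s'$ are at Hamming distance $j$, then
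\[
\E[f_\s f_{\s'}]=\tfrac12\left(\cos^j(2\nu/n)+\cos^{n-j}(2\nu/n)\right).
\]
For $j=0$ this is at least $1/2$, so $\opt(\D_\s)\le1/2-4\epsilon$. For $n/4\le j\le3n/4$ it lies between $0$ and $e^{-\nu^2/(2n)}\le\tau^2/2$, because $0\le\cos x\le e^{-x^2/2}$ on $[0,1]$. By Hoeffding's inequality, a greedy choice gives a set $V$ of at least $e^{n/8}/2$ vectors whose pairwise distances all lie in this range.

Suppose a function $\psi(\bv)$ bounded by $1$ has $|\E[\psi f_\s]|\ge\tau$ for $p$ elements of $V$. By Cauchy--Schwarz, $p^2\tau^2\le p+p^2\tau^2/2$, so $p\le2/\tau^2$. The expectation of a query under $\D_\s$ differs from its expectation under uniformly random labels by $\E[\psi f_\s]$, where $\psi$ is half the difference between its values at $y=1$ and $y=-1$.

Let the oracle answer as for random labels whenever the tolerance permits. Fix the coins of a learner that makes $P$ queries, and consider its run on the random-label answers. For all but $2(P+1)/\tau^2$ elements of $V$, this is also its run on $\D_\s$, and its output has correlation below $\tau\le\epsilon$ with $y$. The learner must achieve expected correlation at least $6\epsilon$ on every $\D_\s$. Averaging over $V$ and the coins gives $2(P+1)/(\tau^2|V|)\ge5\epsilon$. Thus $P+1\ge\tau^3e^{n/8}=e^{\Omega(n)}$.
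\end{proof}

\end{document}
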